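# How little penalty does the Lasso need in a mixture of arbitrarily many experts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lasso for softmax-gated Gaussian mixtures of experts when neither the number of experts nor the gating coefficients are bounded, so that only the $l_1$ penalty prevents overfitting. We ask how small the regularization parameter $\lambda$ can be. With $n$ observations and $p$ covariates, the critical level is $\sqrt{\min(p,n)}/n^{1+2/p}$, up to a factor $n^{o(1)}$. It is the familiar $n^{-1/2}$ when $p\ge n$, and it lies far below $1/n$ when $p$ is fixed. For fixed $p$ we prove an oracle inequality in Kullback–Leibler loss for every $\lambda>0$. When the true mixing weights are $\alpha$-Hölder, we find the exact exponent of the worst-case risk for every $\lambda=n^{-a}$. The Lasso is minimax up to logarithms at $a=1+2/(2\alpha+p)$ and at no other exponent. The reason is that an $l_1$ budget $m$ pays for only about $m^{p/(p+2)}$ useful experts.

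## 1 Introduction

### 1.1 Mixture of experts

A mixture of experts (Jacobs et al., 1991) describes a conditional density by several simple regressions whose weights vary with the covariates. In the softmax-gated Gaussian version (SGMoE), the regressions are linear and Gaussian, and the weights are a softmax of affine scores.

Nguyen, Nguyen, Chamroukhi and McLachlan (2020) studied the Lasso for this model, penalizing the slopes of both gates and experts. They fix the number $K$ of experts and bound the gate scores by a constant $A_\gamma$. Their oracle inequality requires $\lambda$ to be at least of order
$$Ke^{2A_\gamma}(\ln n)^2\sqrt{\ln(2p+1)/n}.$$
They appeal to universal approximation to argue that the bias is small in large models, and they leave convergence rates over function classes to future work.

On the cube $[0,1]^p$, however, their assumptions already confine the slopes to a fixed $l_1$-ball. Universal approximation, for its part, needs both $K$ and $A_\gamma$ to grow. We therefore remove these two bounds and ask:

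> If the Lasso may use any number of experts and arbitrarily sharp gates, how much penalty does it need, and how does its risk depend on that amount?

### 1.2 Related literature

Lasso estimators for mixtures with a fixed number of components were analyzed by Städler et al. (2010), Meynet (2013) and Devijver (2015). Van de Geer (2013) reduced the required $\lambda$ to order $\sqrt{\ln p/n}$, with a constant depending on that number. Khalili (2010) and Khalili et al. (2026) give asymptotic results on feature selection, again with a bounded number of components. In linear regression, van de Geer and Lederer (2013) showed that a small entropy of the $l_1$-ball permits a small $\lambda$. We follow this principle, together with the view of the Lasso as selection among $l_1$-balls due to Massart and Meynet (2011).

Existing rates for large mixtures of experts control the number of experts directly. They use a sieve (Jiang and Tanner, 1999), a penalty on dimension (Montuelle and Le Pennec, 2014), or a prior (Norets and Pati, 2017). The oracle inequalities of He et al. (2026) and Ghosh et al. (2026) also pay for the number of parameters. The closest model to ours is that of Okazaki and Yano (2026), who leave the number of experts free but keep the gate slopes in a compact set. They prove universal approximation and show that the maximum likelihood estimator needs at most $2n$ experts.

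### 1.3 Main contributions

1. **An oracle inequality for every $\lambda>0$.** Theorem 1 needs no bound on $K$ or on the gates. For fixed $p$, its remainder is $n^{-1}[1+(n\lambda)^{-p/2}]$ up to logarithms.
2. **The whole risk curve.** Theorem 2 gives matching upper and lower exponents for every $\lambda=n^{-a}$. The best $\lambda$ is polynomially smaller than $1/n$. The choice $\lambda=n^{-1/2}$ loses more than half of the minimax exponent.
3. **The critical level in all dimensions.** Theorem 3 locates the transition to inconsistency for any $p$ with $\ln(2p)=n^{o(1)}$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $P_nf=n^{-1}\sum_i f(Y_i|x_i)$. Positive constants $C,c$ may change from line to line. They may depend on $p$ and on the quantities $q,A_\beta,a_\Sigma,A_\Sigma,\kappa,\alpha,R$ introduced below. We call them *dimension-free* if they do not depend on $p$.

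**Paper organization.** Section 2 defines the model and the estimator. Section 3 states the theorems and proves the first from intermediate results. Section 4 concludes. The appendices contain the remaining proofs.

## 2 Problem setup

### 2.1 SGMoE models with arbitrarily many experts

Let $n\ge3$ and $x_1,\dots,x_n\in\mathcal X=[0,1]^p$. We observe independent $Y_i\in\mathbb R^q$ with densities $s_0(\cdot|x_i)$. Under the *uniform design*, the $x_i$ are independent and uniform on $\mathcal X$, and expectations include them. Otherwise the design is fixed and arbitrary.

An expert $\theta=(\beta_0,\beta,\Sigma)$ has density $\phi_\theta(y|x)=\mathcal N(y;\beta_0+\beta x,\Sigma)$. We keep the conditions of Nguyen et al. (2020) on the experts. Given $A_\beta>0$ and $0<a_\Sigma\le A_\Sigma$, let
$$\Theta=\Big\{\theta:\ \max_{z\in[q]}\sup_{x\in\mathcal X}\big(|[\beta_0]_z|+|[\beta x]_z|\big)\le A_\beta,\ \ a_\Sigma I\preceq\Sigma^{-1}\preceq A_\Sigma I\Big\}.$$
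Summing positive and negative entries separately shows that each row of $\beta$ has $l_1$ norm at most $2A_\beta$.

**Collection of models.** Let $S$ consist of all conditional densities
$$s_\psi(y|x)=\sum_{k=1}^K\frac{\exp(\gamma_{k0}+\gamma_k^\top x)}{\sum_{l=1}^K\exp(\gamma_{l0}+\gamma_l^\top x)}\,\phi_{\theta_k}(y|x),\tag{1}$$
where $\theta_k=(\beta_{k0},\beta_k,\Sigma_k)\in\Theta$. The integer $K$ and the coefficients $\gamma_{k0}\in\mathbb R$, $\gamma_k\in\mathbb R^p$ are unrestricted parts of $\psi$. Put
$$\|\psi\|_1=\sum_{k=1}^K\big(\|\gamma_k\|_1+\|\mathrm{vec}(\beta_k)\|_1\big),\qquad S_m=\{s_\psi:\|\psi\|_1\le m\}.$$
Intercepts and covariances are not penalized.

**True densities.** Let $\overline S\supset S$ consist of all $s(y|x)=\int\phi_\theta(y|x)\,G_x(d\theta)$, where the probability measures $G_x$ on $\Theta$ depend on $x$ in any way.

For $\alpha>0$ and $R\ge2$, the subclass $\mathcal H(\alpha,R)$ consists of those $s$ with $G_x(d\theta)=u(\theta,x)\nu(d\theta)$. Here $\nu$ is a probability measure, and $u$ is a measurable function on $\Theta\times\mathbb R^p$ with
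$$u\ge1/R,\qquad \|u(\theta,\cdot)\|_{C^\alpha}\le R\quad\text{for all }\theta.$$
The $C^\alpha$ norm is the maximum of the sup norms of the derivatives of order at most $r=\lceil\alpha\rceil-1$ and of the $(\alpha-r)$-Hölder constants of those of order $r$. Finite mixtures of regressions with smooth positive weights are the basic example.

### 2.2 Minimum contrast estimation

**Average KL divergence.** Our loss is
$$\mathrm{KL}_n(s,t)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(s(\cdot|x_i),t(\cdot|x_i)\big).$$

**Lasso estimator.** For $\lambda>0$, let $\hat s_\lambda=s_{\hat\psi}$, where $\hat\psi$ is any measurable choice satisfying
$$-P_n\ln s_{\hat\psi}+\lambda\|\hat\psi\|_1\le\inf_\psi\big\{-P_n\ln s_\psi+\lambda\|\psi\|_1\big\}+\frac1n.\tag{2}$$
The tolerance $1/n$ ensures existence. All results, including the lower bounds, hold for every such choice.

## 3 Main results

**Theorem 1 ($l_1$-oracle inequality).** *Let $\kappa\ge1$ and $\ell_n=(\ln n)^{p+q+2}$. For every design, every $s_0\in\overline S$ and every $\lambda>0$,*
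$$\mathbb E\Big[\mathrm{KL}_n(s_0,\hat s_\lambda)+\frac\lambda2\|\hat\psi\|_1\Big]\le\frac{\kappa+1}{\kappa}\inf_\psi\big[\mathrm{KL}_n(s_0,s_\psi)+\lambda\|\psi\|_1\big]+\frac{C\ell_n}{n}\Big[1+\Big(\frac{\ell_n}{n\lambda}\Big)^{p/2}\Big].$$

**Theorem 2 (Exact risk exponent).** *Fix $p,\alpha,R$ and $a>0$, and put $a_*=1+2/(2\alpha+p)$. Under the uniform design and with $\lambda=n^{-a}$,*
$$\sup_{s_0\in\mathcal H(\alpha,R)}\mathbb E\,\mathrm{KL}_n(s_0,\hat s_\lambda)=n^{-\rho(a)+o(1)},\qquad
\rho(a)=\begin{cases}\dfrac{2\alpha a}{2\alpha+p+2},& a\le a_*,\\[2mm] 1-\dfrac p2(a-1),& a_*\le a\le1+\dfrac2p,\\[2mm] 0,& a\ge1+\dfrac2p.\end{cases}$$
*For large $n$, no estimator has worst-case risk below $cn^{-2\alpha/(2\alpha+p)}$. At $a=a_*$ the Lasso attains this rate within a power of $\ln n$. For $a\ge1+2/p$ its worst-case risk stays bounded away from zero.*

**Theorem 3 (Critical level).** *Let $p=p_n$ satisfy $\ln(2p)=n^{o(1)}$, fix $\varepsilon\in(0,1]$ and $\kappa\ge1$, and put*
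$$\lambda_c=\frac{\sqrt{\min(p,n)}}{n^{1+2/p}}.$$

*(i) If $\lambda\ge n^\varepsilon\lambda_c$, then uniformly over designs and $s_0\in\overline S$,*
$$\mathbb E\,\mathrm{KL}_n(s_0,\hat s_\lambda)\le\frac{\kappa+1}{\kappa}\inf_\psi\big[\mathrm{KL}_n(s_0,s_\psi)+\lambda\|\psi\|_1\big]+O(n^{-\varepsilon/9}).$$

*(ii) Let the design be uniform and $s_0=\mathcal N(A_\beta\mathbf 1,a_\Sigma^{-1}I)$, so that the infimum above is zero. If $\lambda\le n^{-\varepsilon}\lambda_c$, then $\liminf_n\mathbb E\,\mathrm{KL}_n(s_0,\hat s_\lambda)>0$.*

### 3.1 Discussion and perspectives

**Where the exponents come from.** The following heuristic guides the proofs. Resolving the cube at scale $h$ takes $h^{-p}$ experts. The slopes of neighboring gates must differ by $1/h$, and these differences accumulate across $1/h$ cells. A typical slope is thus $h^{-2}$, and the total cost is $m=h^{-p-2}$. Each new expert gains about $1/n$ by fitting noise, so the Lasso adds experts until $\lambda h^{-2}\approx1/n$. This gives $(n\lambda)^{-p/2}$ experts, which reaches $n$ at $\lambda=n^{-1-2/p}$.

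**The conventional level.** At $\lambda=n^{-1/2}$ the exponent is $\alpha/(2\alpha+p+2)$. This is below $1/2$ for every $\alpha$. Hence, at that level, the rate $n^{-1/2}$ that Nguyen et al. (2020) hoped to obtain on a suitable function space holds on none of our Hölder classes. For $p=1$ and $\alpha=2$, the risk is $n^{-2/7}$ at $\lambda=n^{-1/2}$ and $n^{-4/5}$ at $\lambda=n^{-7/5}$, up to factors $n^{o(1)}$. Consistency persists for all $a<3$.

**Adaptation.** The best $\lambda$ depends on $\alpha$, but a concave function of the same norm removes this dependence. Replace the penalty in (2) by $C\ell_n\|\psi\|_1^{p/(p+2)}/n$, with $C$ from (9) below. The proof of Theorem 1 then bounds the risk by a constant times
$$\inf_\psi\Big[\mathrm{KL}_n(s_0,s_\psi)+\frac{\ell_n}{n}\big(1+\|\psi\|_1^{p/(p+2)}\big)\Big].$$
By Proposition 7 with $h=n^{-1/(2\alpha+p)}$, this is minimax up to logarithms for every $\alpha$.

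**Scope.** The constants in Theorem 1 depend on $p$, and growing dimension is covered only by Theorem 3. We determine exponents, not logarithmic factors. The experts remain bounded, and we make no claim about computing a solution of (2).

### 3.2 Comparison with the state of the art

**Oracle inequalities.** The Lasso bounds for mixtures cited in Section 1.2 need a bounded number of components and $\lambda$ at least of order $n^{-1/2}$. The remainder in Nguyen et al. (2020) is also at least of order $n^{-1/2}$. For fixed $p$, Theorem 1 removes both restrictions, and its remainder is $1/n$ up to logarithms whenever $\lambda\ge1/n$. Its proof also applies when the estimator and the oracle are restricted to a common subclass of $S$, such as theirs.

The minimax rate in Theorem 2 is the classical one. As far as we know, its attainment by this Lasso, the risk curve and the critical level are new.

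**Techniques.** The proofs use several known ideas.

- Moment matching for Gaussian mixtures follows Ghosal and van der Vaart (2001).
- Polynomial expansion on pairs of boxes is the idea of the fast Gauss transform (Greengard and Strain, 1991). Huang and Chen (2026) use related block decompositions for softmax attention.
- We count boxes with the change of variables of Minty (1962). The resulting exponent $p/2$ is that of polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975).
- Our approximation argument adapts the bias correction of Kruijer et al. (2010) and the Gaussian kernel gates of Norets and Pati (2017).
- In high dimension we use Maurey's sampling argument (Pisier, 1981) for the upper bound and the Hebbian storage rule for the lower bound.

### 3.3 Proof of Theorem 1

**Proof sketch.** We show that each member of $S_m$ is close to one with few experts. This bounds the entropy of $S_m$, and hence the deviation of the likelihood, by a sublinear function of $m$. Any linear penalty dominates such a function up to an additive remainder.

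**Truncation.** With dimension-free constants, every $s\in\overline S$ satisfies
$$|\ln s(y|x)|\le C(1+|y|^2),\qquad s(y|x)\le Ce^{-|y|^2/C}.\tag{3}$$
We may therefore fix $T=\tau\ln n$, with $\tau\ge3$ dimension-free, such that
$$\int_{|y|^2>T}(1+|y|^2)\,s(y|x)\,dy\le n^{-3}\qquad(s\in\overline S,\ x\in\mathcal X).\tag{4}$$
The event $\mathcal T=\{\max_i|Y_i|^2\le T\}$ has probability at least $1-n^{-2}$. Define
$$d_n(s,t)=\max_{i\in[n]}\ \sup_{|y|^2\le T}\big|\ln s(y|x_i)-\ln t(y|x_i)\big|.$$
For $s_0,s,t\in\overline S$, (3) and (4) give
$$|\mathrm{KL}_n(s_0,s)-\mathrm{KL}_n(s_0,t)|\le d_n(s,t)+Cn^{-3},\qquad \mathrm{KL}_n(s,t)\le C\big(d_n(s,t)^2+n^{-3}\big).\tag{5}$$
For the second bound, write $\mathrm{KL}(s,t)=\int s\,(f-1+e^{-f})$ with $f=\ln(s/t)$. Use $f-1+e^{-f}\le f^2$ on $\{|y|^2\le T\}$ if $d_n\le1$, and $\mathrm{KL}_n\le C$ otherwise.

Let $\mathrm{Ent}(\delta,m)$ be the logarithm of the least number of sets of $d_n$-diameter at most $\delta$ that cover $S_m$. The next three results are proved in Appendix B.

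**Proposition 4 (A budget buys few experts).** *Let $1\le m\le n^3$ and $\|\psi\|_1\le m$. By deleting experts and changing gate intercepts, one can obtain $\psi'$ with at most $Cm^{p/(p+2)}T^{p+q}$ experts and $d_n(s_\psi,s_{\psi'})\le Cn^{-3}$.*

**Proposition 5 (Entropy of $l_1$-balls).** *For $1\le m\le n^3$,*
$$\mathrm{Ent}(C/n,m)\le Cm^{p/(p+2)}(\ln n)^{p+q+1}.\tag{6}$$
*For $1/n\le\delta\le1$, with dimension-free constants,*
$$\mathrm{Ent}(C\delta\ln n,m)\le C\delta^{-2}\,m\min(\sqrt p,m)\,(\ln n)^{q+1}\ln(np).\tag{7}$$

**Lemma 6 (Control of deviation).** *Let $s_0\in\overline S$ and $\delta\ge1/n$, and put*
$$D(s)=\frac{\kappa}{\kappa+1}\mathrm{KL}_n(s_0,s)-P_n\ln\frac{s_0}{s}.$$
*There is an event $\Omega\subset\mathcal T$ of probability at least $1-2n^{-2}$ on which, for all $m\in[n^3]$ and $s\in S_m$,*
$$D(s)\le C\delta+\frac{C\ln n}{n}\big(\mathrm{Ent}(\delta,m)+\ln n\big).$$
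*The constant is dimension-free.*

**Proof of Theorem 1.** By (3), for all $s\in S$ and with dimension-free constants,
$$D(s)\le\Xi:=C\Big(1+\frac1n\sum_i|Y_i|^2\Big),\qquad \mathbb E\,\Xi^2\le C,\qquad \Xi\le C\ln n\ \text{ on }\mathcal T.\tag{8}$$
On the event $\Omega$ of Lemma 6 with $\delta=C/n$, every $\psi$ satisfies
$$D(s_\psi)\le\frac{C\ell_n}{n}\big(1+\|\psi\|_1^{p/(p+2)}\big).\tag{9}$$
If $\|\psi\|_1\le n^3$, this follows from (6) with $m=\max(1,\lceil\|\psi\|_1\rceil)$. Otherwise $\|\psi\|_1^{p/(p+2)}\ge n$, and it follows from (8).

For $u,v>0$ and $m\ge0$, comparing $m^{2/(p+2)}$ with $u/v$ shows that
$$u\,m^{p/(p+2)}\le vm+u(u/v)^{p/2}.\tag{10}$$
Thus, on $\Omega$,
$$D(s_\psi)\le\frac\lambda2\|\psi\|_1+r_n\quad\text{for all }\psi,\tag{11}$$
where $r_n=C\ell_nn^{-1}[1+(\ell_n/(n\lambda))^{p/2}]$. Combining (11), (8) and (2), we get for any fixed $\psi$
$$\frac{\kappa}{\kappa+1}\mathrm{KL}_n(s_0,\hat s_\lambda)+\frac\lambda2\|\hat\psi\|_1\le P_n\ln\frac{s_0}{s_\psi}+\lambda\|\psi\|_1+\frac1n+r_n+\Xi\,\mathbb 1_{\Omega^c}.\tag{12}$$
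The last term has expectation at most $C/n$ by Cauchy–Schwarz. Take expectations, multiply by $(\kappa+1)/\kappa$, and minimize over $\psi$. ∎

## 4 Conclusions

The $l_1$ penalty alone controls an SGMoE model with bounded experts, however many experts it has and however sharp its gates are. In fixed dimension, the cost of the gates grows faster than the number of useful experts, so a penalty far below $1/n$ is both sufficient and optimal. The critical level rises with the dimension and reaches the usual $n^{-1/2}$, up to a factor $n^{o(1)}$, at $p=n$.

---

## Appendix A. Proofs of the remaining main results

**Additional notation.** Fix the two covariate-free experts
$$\phi_0=\mathcal N(A_\beta\mathbf 1,a_\Sigma^{-1}I),\qquad \phi_1=\mathcal N(0,a_\Sigma^{-1}I).$$
When $s_0=\phi_0$, we use
$$V_i=\frac{\phi_1(Y_i)}{\phi_0(Y_i)}-1,\qquad \Gamma(\psi)=P_n\ln\frac{s_\psi}{\phi_0}-\lambda\|\psi\|_1.$$
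The $V_i$ are then i.i.d., centered, nondegenerate and larger than $-1$. They have all moments and are independent of the design. By (2), $\Gamma(\hat\psi)\ge\Gamma(\psi)-1/n$ for every $\psi$, even one that depends on the data.

We need two more results from Appendix B.

**Proposition 7 (Cost of approximation).** *There is $h_0>0$ such that, for every design, every $s_0\in\mathcal H(\alpha,R)$ and $1/n\le h\le h_0$, some $\psi$ satisfies*
$$\mathrm{KL}_n(s_0,s_\psi)\le C(h^{2\alpha}+n^{-3}),\qquad \|\psi\|_1\le Ch^{-p-2}T^{p+q}.$$

**Lemma 8 (An extreme expert).** *With dimension-free constants, for all $s\in\overline S$, $x\in\mathcal X$ and $y\in\mathbb R^q$,*
$$\Big|\frac{s(y|x)}{\phi_0(y)}-1\Big|\le Ce^{C|y|}\,\mathrm{KL}\big(\phi_0,s(\cdot|x)\big)^{1/2}.$$

When $s_0=\phi_0$, Lemma 8, the bound $\ln z\le z-1$ and Cauchy–Schwarz give
$$\mathbb E\,\Gamma(\hat\psi)\le C\big(\mathbb E\,\mathrm{KL}_n(\phi_0,\hat s_\lambda)\big)^{1/2}\tag{13}$$
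with a dimension-free constant.

### A.1 Proof of Theorem 2

Throughout, $n$ is large.

**Step 1: upper bound.** For $a>1+2/p$ it suffices that $\mathrm{KL}_n\le C$. Otherwise put $b=a/(2\alpha+p+2)\le1$ and apply Proposition 7 with $h=n^{-b}$. Theorem 1 gives, for every design and every $s_0\in\mathcal H(\alpha,R)$,
$$\mathbb E\Big[\mathrm{KL}_n(s_0,\hat s_\lambda)+\frac\lambda2\|\hat\psi\|_1\Big]\le(\ln n)^C\big(n^{-2\alpha b}+n^{-1}+n^{-1+p(a-1)/2}\big)\le3(\ln n)^Cn^{-\rho(a)}.\tag{14}$$

**Step 2: a separated family.** Let $J\asymp n^{b'}$ be an integer, where $0<b'<1/p$, and put $M=J^p$. Choose a smooth $\chi:\mathbb R^p\to[0,1]$ that is supported in $(0,1)^p$ and equals one on $[1/4,3/4]^p$. For $\omega\in\{0,1\}^M$, indexed by $k\in\{0,\dots,J-1\}^p$, set
$$\pi_\omega(x)=\frac12+c_0J^{-\alpha}\sum_k\omega_k\chi(Jx-k),\qquad s_\omega=\pi_\omega\phi_1+(1-\pi_\omega)\phi_0.$$
For small $c_0$, all $s_\omega$ lie in $\mathcal H(\alpha,R)$, with $\nu$ uniform on the two experts.

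Write $\|s-t\|_{1,n}=n^{-1}\sum_i\int|s-t|(y|x_i)\,dy$. By Pinsker's and Jensen's inequalities, $\|s-t\|_{1,n}^2\le2\,\mathrm{KL}_n(s,t)$.

Since $n/M$ grows polynomially, a binomial Chernoff bound shows that, with probability tending to one, each cube $(k+[1/4,3/4]^p)/J$ contains at least $2^{-p-1}n/M$ design points. Take the set $W$ of Lemma 13, so that $|W|\ge2^{M/8}$. For such designs,
$$\|s_\omega-s_{\omega'}\|_{1,n}\ge c_1J^{-\alpha}\qquad(\omega\ne\omega'\in W).\tag{15}$$

By data processing from the latent labels, $\mathrm{KL}_n(s_\omega,s_{\omega'})\le CJ^{-2\alpha}$. If $J=\lceil C'n^{1/(2\alpha+p)}\rceil$ with $C'$ large, the joint laws given the design have pairwise divergences at most $\frac14\ln|W|$. Fano's inequality and (15) then give the stated lower bound for all estimators.

**Step 3: lower bound for $a\le a_*$.** Here $b\le1/(2\alpha+p)$, $\rho(a)=2\alpha b$ and $a-\rho(a)=(p+2)b$. By (14) and Markov's inequality, there is a deterministic $m=n^{(p+2)b+o(1)}\le n^3$ such that
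$$\mathbb P(\hat s_\lambda\in S_m)\ge3/4$$
for every design and every $s_0\in\mathcal H(\alpha,R)$. By (6) and (5), $S_m$ is covered by $\exp(n^{pb+o(1)})$ sets of $\|\cdot\|_{1,n}$-diameter at most $C/n$.

Use Step 2 with $b<b'<\min(1/p,1/\alpha)$, so that $1/n=o(J^{-\alpha})$. When (15) holds, each covering set is within distance $c_1J^{-\alpha}/3$ of at most one $s_\omega$, $\omega\in W$. Since $\ln|W|\ge cn^{pb'}$, only a vanishing fraction of these densities lies within that distance of $S_m$.

Draw $\omega$ uniformly from $W$, independently of the design, and let $s_0=s_\omega$. With probability at least $1/2$, we have $\|s_\omega-\hat s_\lambda\|_{1,n}\ge c_1J^{-\alpha}/3$. The worst-case risk is therefore at least $cn^{-2\alpha b'}$. Let $b'\downarrow b$.

**Step 4: fitting noise when $a>1$.** From now on $s_0=\phi_0$, which belongs to $\mathcal H(\alpha,R)$. Divide $\mathcal X$ into $M=J^p\le n$ equal cubes with centers $t_k$. The weights
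$$g_k(x)\propto\exp(-J^2|x-t_k|^2)$$
are softmax gates with slopes $2J^2t_k$. On the $k$th cube, $g_k\ge e^{-p/4}3^{-p}$.

Put $A_k=\sum_ig_k(x_i)V_i$ and let $0<\sigma\le1/2$. Give a share $\sigma\mathbb 1_{\{A_k>0\}}$ of gate $k$ to the expert $\phi_1$, and the rest to $\phi_0$. This defines $\psi$ with at most $2M$ experts and $\|\psi\|_1\le4pJ^2M$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$P_n\ln\frac{s_\psi}{\phi_0}\ge\frac\sigma n\sum_k(A_k)_+-\frac{\sigma^2}{n}\sum_iV_i^2.$$

We use Hölder's inequality twice, in the form $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. Let $n_k$ be the number of design points in the $k$th cube. Given the design, $A_k$ is centered, its variance is at least $cn_k$, and its fourth moment is at most $C$ times its squared variance. Hence the conditional mean of $(A_k)_+$ is at least $c\sqrt{n_k}$. Next, $n_k$ is binomial with mean $n/M\ge1$, so $\mathbb E\sqrt{n_k}\ge\sqrt{n/(2M)}$.

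Taking $\sigma$ to be a small multiple of $\sqrt{M/n}$ yields $\mathbb EP_n\ln(s_\psi/\phi_0)\ge2c_2M/n$ for some $c_2>0$. Now choose
$$J=\Big\lfloor\min\Big\{\Big(\frac{c_2}{4pn\lambda}\Big)^{1/2},\,n^{1/p}\Big\}\Big\rfloor.$$
Then $\lambda\|\psi\|_1\le c_2M/n$ and $M\to\infty$, so
$$\mathbb E\,\Gamma(\hat\psi)\ge\frac{c_2M-1}{n}\ge c\min\big\{n^{-1}(n\lambda)^{-p/2},\,1\big\}.\tag{16}$$
For $a\ge1+2/p$, (13) and (16) show that the risk is bounded away from zero.

**Step 5: lower bound for $1<a<1+2/p$.** We condition on the design and refine (13). For fixed $t\in S$, let
$$U_i=\Big(\frac{t(Y_i|x_i)}{\phi_0(Y_i)}-1\Big)\mathbb 1_{\{|Y_i|^2\le T\}}.$$
By (4), $\mathbb EU_i\le n^{-3}$. By Lemma 8, $|U_i|\le B_n\mathrm{KL}(\phi_0,t(\cdot|x_i))^{1/2}$, where $B_n=Ce^{C\sqrt T}=n^{o(1)}$. Hoeffding's inequality shows that on $\mathcal T$, outside an event of probability $e^{-z}$,
$$P_n\ln\frac t{\phi_0}\le n^{-3}+B_n\sqrt{2z\,\mathrm{KL}_n(\phi_0,t)/n}.$$

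For each $m\in[n^3]$, apply this to one point of each set of the cover in (6), with $z=\mathrm{Ent}(C/n,m)+5\ln n$. Then use (5) and the arithmetic–geometric mean inequality. On a subevent of $\mathcal T$ of probability at least $1-2n^{-2}$, every $\psi$ with $\|\psi\|_1\le n^3$ satisfies
$$P_n\ln\frac{s_\psi}{\phi_0}\le\frac{\|\psi\|_1^{p/(p+2)}}{n\ln n}+CB_n^2\ell_n\ln n\,\Big(\mathrm{KL}_n(\phi_0,s_\psi)+\frac1n\Big).$$
Subtracting $\lambda\|\psi\|_1$ and using (10) gives
$$\Gamma(\psi)\le\frac{(n\lambda)^{-p/2}}{n\ln n}+n^{o(1)}\Big(\mathrm{KL}_n(\phi_0,s_\psi)+\frac1n\Big).\tag{17}$$
If $\|\psi\|_1>n^3$, then $\Gamma(\psi)\le C\ln n-n^{3-a}<0$ on $\mathcal T$, so (17) still holds. Off the good event we use $\Gamma\le\Xi$, which adds at most $C/n$ in expectation.

Take expectations at $\hat\psi$ and compare with (16). Since $(n\lambda)^{-p/2}$ is a positive power of $n$,
$$\mathbb E\,\mathrm{KL}_n(\phi_0,\hat s_\lambda)\ge n^{-1-o(1)}(n\lambda)^{-p/2}=n^{-1+p(a-1)/2-o(1)}.$$
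This covers the remaining range $a_*<a<1+2/p$. ∎

### A.2 Proof of Theorem 3

**Part (i).** If $p\le4/\varepsilon$, Theorem 1 applies with a uniformly bounded constant. Its remainder is $O(n^{-\varepsilon/2})$ up to logarithms, because $n^{-1}(n\lambda)^{-p/2}\le n^{-\varepsilon p/2}$.

Let $p>4/\varepsilon$ and $w=\sqrt{\min(p,n)}$, so that $\lambda\ge n^{\varepsilon/2}w/n$. Use (7) with $\delta=n^{-\varepsilon/8}$ in Lemma 6. If $\|\psi\|_1\le n/w$, then $m=\max(1,\lceil\|\psi\|_1\rceil)$ satisfies $\min(\sqrt p,m)\le2w$. Hence, on $\Omega$,
$$D(s_\psi)\le Cn^{-\varepsilon/8}\ln n+n^{\varepsilon/4+o(1)}\,\frac wn\,(1+\|\psi\|_1).$$
If $\|\psi\|_1>n/w$, the same bound follows from (8). For large $n$, (11) therefore holds with $r_n=O(n^{-\varepsilon/9})$. We conclude by (12).

**Part (ii).** Give observation $i$ the label $z_i=\mathbb 1_{\{V_i>0\}}$. The labels are independent of the design. We construct $\psi$ with all experts in $\{\phi_0,\phi_1\}$. Call $i$ *good* if the experts equal to $\phi_{z_i}$ have total weight at least $1-1/n$ at $x_i$. By (3),
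$$P_n\ln\frac{s_\psi}{\phi_0}\ge\frac1n\sum_i\ln\big(1+(V_i)_+\big)+\ln\Big(1-\frac1n\Big)-\frac Cn\sum_{i\text{ not good}}(1+|Y_i|^2).$$
Suppose that the expected fraction of good indices tends to one and that $\lambda\,\mathbb E\|\psi\|_1\to0$. Cauchy–Schwarz then gives
$$\liminf_n\mathbb E\,\Gamma(\hat\psi)\ge\mathbb E\ln\big(1+(V_1)_+\big)>0,$$
and (13) finishes the proof. It remains to construct such a $\psi$.

*Case $p\le n^{\varepsilon/2}$.* Put $h=\frac12(n\ln n)^{-1/p}$ and $t=2h^{-2}\ln n$. Use $n$ experts, the $k$th being $\phi_{z_k}$ with gate proportional to $\exp(-t|x-x_k|^2)$. Index $i$ is good unless another design point lies within distance $h$ of $x_i$. This has probability at most $n(2h)^p=1/\ln n$. Moreover,
$$\|\psi\|_1\le2tpn\le16\,p\,n^{1+2/p}(\ln n)^3,\qquad \lambda\|\psi\|_1\le16\,n^{-\varepsilon}p^{3/2}(\ln n)^3\to0.$$

*Case $p>n^{\varepsilon/2}$.* Put $p'=\min(p,n)$ and $r=\lfloor p'/(\ln n)^2\rfloor$. Let $\xi(x)\in[-1,1]^{p'}$ consist of the first $p'$ coordinates of $2x-\mathbf 1$, and write $\xi_i=\xi(x_i)$.

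Using only the labels, split $[n]$ into $K\le n/r+2$ groups $I_k$, each of size at most $r$ and with a common label. Give group $k$ the expert of its label and the gate score
$$t\,v_k^\top\xi(x),\qquad v_k=\sum_{j\in I_k}\xi_j,\qquad t=\frac{20\ln n}{p'}.$$

Given the labels and $\xi_i$, the quantity $\sum_{j\in I_k\setminus\{i\}}\xi_j^\top\xi_i$ is a sum of at most $rp'$ independent centered terms in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $p'/20$ with probability at most $2e^{-(\ln n)^2/800}$. Also $\mathbb E|\xi_i|^2=p'/3$, so $\mathbb P(|\xi_i|^2<p'/4)\le e^{-cp'}$.

Take a union bound over $i$ and $k$. With probability tending to one, at every $x_i$ the score of its own group exceeds all others by at least $3tp'/20=3\ln n$. All indices are then good. Finally $\mathbb E\|v_k\|_1\le p'\sqrt r$, so
$$\mathbb E\|\psi\|_1\le2t\Big(\frac nr+2\Big)p'\sqrt r\le\frac{Cn(\ln n)^2}{\sqrt{p'}},\qquad \lambda\,\mathbb E\|\psi\|_1\le Cn^{-\varepsilon}(\ln n)^2\to0,$$
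with absolute constants. ∎

## Appendix B. Proofs of technical lemmas

For a nonzero finite positive measure $G$ on pairs $(v,\theta)$ with bounded support, write
$$Z_G(x)=\int e^{v^\top x}\,dG,\qquad F_G(x,y)=\int e^{v^\top x}\phi_\theta(y|x)\,dG.$$
The density (1) is $F_G/Z_G$ for $G=\sum_ke^{\gamma_{k0}}\delta_{(\gamma_k,\theta_k)}$.

### B.1 Proof of Proposition 4

We first treat bounded gate slopes.

**Lemma 9.** *Let $1\le L\le e^T$, and let $G$ be supported in $[-L,L]^p\times\Theta$. There is a positive measure $G'$, with at most $CL^{p/2}T^{p+q}$ atoms, all in the support of $G$, such that*
$$\Big|\frac{Z_{G'}(x)}{Z_G(x)}-1\Big|\le e^{-T},\qquad \Big|\frac{F_{G'}(x,y)}{F_G(x,y)}-1\Big|\le e^{-T}\qquad(x\in\mathcal X,\ |y|^2\le T).$$

**Proof.** Throughout, $x\in\mathcal X$, $v\in[-L,L]^p$ and $|y|^2\le T$. By (3), $|\ln\phi_\theta(y|x)|\le C_1T$.

*Peak weights.* Define
$$g^*(v)=\max_{x\in\mathcal X}\frac{e^{v^\top x}}{Z_G(x)},\qquad \Delta(x,v)=\ln Z_G(x)+\ln g^*(v)-v^\top x\ge0.$$
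The map $x\mapsto v^\top x-\ln Z_G(x)$ is $2pL$-Lipschitz for the sup norm. Take a grid of at most $(2L)^p$ points $t_j\in\mathcal X$ that comes within sup distance $1/(2L)$ of every point of $\mathcal X$. Then $g^*(v)\le e^p\sum_je^{v^\top t_j}/Z_G(t_j)$, and so
$$w_G:=\int g^*\,dG\le e^p(2L)^p\le e^{CT}.$$
Choose a constant $C_2$ such that $w_Ge^{(2C_1-C_2)T}\le e^{-T}/4$.

*Active pairs.* Tile the $x$-space by half-open cubes $Q$ of side $\sqrt{T/L}$, and the $v$-space by half-open cubes $Q'$ of side $\sqrt{TL}$. Call $(Q,Q')$ *active* if it contains a point $(x,v)$ with $\Delta(x,v)\le C_2T$. Choose one such point in each active pair. Any two chosen points satisfy
$$(x-x')^\top(v-v')=\Delta(x,v')+\Delta(x',v)-\Delta(x,v)-\Delta(x',v')\ge-2C_2T.$$
In the coordinates $\xi=x\sqrt{L/T}$ and $\zeta=v/\sqrt{TL}$, the pairs are unit cubes of $\mathbb R^{2p}$. The last inequality becomes
$$|\xi-\xi'|^2+|\zeta-\zeta'|^2\le|(\xi+\zeta)-(\xi'+\zeta')|^2+4C_2.$$
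Hence at most $C$ chosen points have $\xi+\zeta$ in any given unit cube of $\mathbb R^p$. Since $\|\xi+\zeta\|_\infty\le2\sqrt L$, there are at most $CL^{p/2}$ active pairs.

*Moment matching.* Let $(Q,Q')$ be active, with centers $\bar x$ and $\bar v$. For $x\in Q$ and $v\in Q'$,
$$e^{v^\top x}\phi_\theta(y|x)=e^{\bar v^\top(x-\bar x)}\,e^{v^\top\bar x}\,e^{E},\qquad E=(v-\bar v)^\top(x-\bar x)+\ln\phi_\theta(y|x).$$
The first factor does not depend on $(v,\theta)$. The exponent $E$ is a quadratic polynomial in $(x,y)$ with $|E|\le(p+C_1)T$. On this range, a Taylor polynomial $P$ of the exponential, of degree at most $CT$, satisfies $|P(E)-e^E|\le\eta e^E$ with $\eta=e^{-T}/8$.

The expression $\mathbb 1_{Q'}(v)e^{v^\top\bar x}P(E)$ is a polynomial in $(x,y)$. It has at most $CT^{p+q}$ coefficients, each a bounded measurable function of $(v,\theta)$. Collect these coefficients for all active pairs, the corresponding ones with $\phi_\theta$ replaced by $1$, and the function $g^*$. Lemma 11 gives a measure $G'$, with at most $CL^{p/2}T^{p+q}$ atoms in the support of $G$, that integrates all of them exactly as $G$ does.

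*Error.* Fix $(x,y)$ with $x\in Q$. Split $F_G$ and $F_{G'}$ according to whether $(Q,Q')$ is active, where $Q'$ is the cube containing $v$.

The two active parts have the same Taylor approximation, with relative error at most $\eta$ in each. They therefore differ by at most $4\eta F_G=e^{-T}F_G/2$.

On inactive pairs, $e^{v^\top x}\le Z_G(x)g^*(v)e^{-C_2T}$. We also have $\int g^*\,dG'=w_G$ and $F_G\ge e^{-C_1T}Z_G$. Both inactive parts thus lie between $0$ and
$$w_Ge^{(C_1-C_2)T}Z_G(x)\le e^{-T}F_G(x,y)/4.$$
This proves the bound for $F$. The same argument with $\phi_\theta$ replaced by $1$ proves it for $Z$. ∎

To prove Proposition 4, take $L=m^{2/(p+2)}\le e^T$. At most $m/L=m^{p/(p+2)}$ experts have $\|\gamma_k\|_\infty>L$, and we keep them. Lemma 9 reduces the others to at most $CL^{p/2}T^{p+q}=Cm^{p/(p+2)}T^{p+q}$ experts. Adding back the kept terms does not increase the relative errors in the numerator and denominator. Hence $d_n(s_\psi,s_{\psi'})\le Ce^{-T}\le Cn^{-3}$. ∎

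### B.2 Proof of Proposition 5

Let $\Theta'\supset\Theta$ consist of the experts with $\|\beta_0\|_\infty\le A_\beta$, rows of $\beta$ of $l_1$ norm at most $2A_\beta$, and covariances as in $\Theta$. Their means are bounded by $3A_\beta$ on $\mathcal X$. So, for $|y|^2\le T$, the function $\ln\phi_\theta$ and its derivatives in the mean and covariance are bounded by $C_3T$, with $C_3$ dimension-free.

Consider two mixtures with the same number of experts, all in $\Theta'$. If their gate scores and mean coordinates at the design points, and their covariance entries, differ by at most $\delta$, it follows that
$$d_n\le CT\delta.\tag{18}$$

**Lemma 10.** *Consider the mixtures with at most $N$ experts, all in $\Theta'$, at most $N$ nonzero slope entries, and $\max_k\|\gamma_k\|_1\le n^3$. They are covered by $\exp(CN\ln(Nnp))$ sets of $d_n$-diameter at most $C/n$. The constants are dimension-free.*

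**Proof.** Shift the gate intercepts so that their maximum is zero. Then $Z_G\ge e^{-n^3}$ and $F_G\ge e^{-n^3-C_3T}$. Raise to $-B$ all gate intercepts below $-B$, where $B=2n^3+2C_3T+\ln(Nn)$. This increases $Z_G$ and $F_G$ by relative amounts of at most $1/n$.

There are at most $N\big(Np(q+1)+1\big)^N$ choices for the number of experts and the positions of the nonzero slopes. For each choice, at most $CN$ real parameters remain, each bounded by a fixed power of $Nn$. Divide their ranges into intervals of length $1/(NnT)$ and apply (18). ∎

Proposition 4 and Lemma 10 give (6).

For (7), let $v$ be a gate slope or a row of an expert slope, and put $u=\|v\|_1$. If $u\le\delta$, replace $v$ by zero. Otherwise let $r=\lceil2u^2\delta^{-2}\ln(4n)\rceil$. If $r\ge p$, keep $v$.

If $r<p$, let $v'$ be the average of $r$ independent vectors, each equal to $u\,\mathrm{sign}(v_j)e_j$ with probability $|v_j|/u$. Then $\|v'\|_1\le u$. By Hoeffding's inequality, $\max_i|(v'-v)^\top x_i|\le\delta$ with probability at least $1/2$. Replace $v$ by such a realization.

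By (18), these replacements move the mixture by at most $CT\delta$. The number of nonzero entries left in each vector is at most
$$C\delta^{-2}(\ln n)\min(p,u^2)\le C\delta^{-2}(\ln n)\,u\min(\sqrt p,m).$$
Summing over all vectors bounds the total by $C\delta^{-2}(\ln n)\,m\min(\sqrt p,m)$. This also bounds the number of experts that have a nonzero slope.

The other experts, and their gate scores, do not depend on $x$. Lemma 9 with $p=L=1$ reduces their number to $CT^{q+1}$. Lemma 10 now gives (7). ∎

### B.3 Proof of Lemma 6

Fix $t\in S$. Put $f=\ln(s_0/t)$, $\bar f=f\mathbb 1_{\{|y|^2\le T\}}$ and $K_i=\mathrm{KL}(s_0(\cdot|x_i),t(\cdot|x_i))$. By (3), $|\bar f|\le B:=CT$. From (4) and the elementary inequality $z^2\le(2+|z|)(z-1+e^{-z})$,
$$\mathbb E\bar f(Y_i|x_i)\ge K_i-Cn^{-3},\qquad \mathbb E\bar f(Y_i|x_i)^2\le(2+B)K_i.$$
Let $\eta=1/((\kappa+1)(2+B))$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
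$$\mathbb Ee^{-\eta\bar f(Y_i|x_i)}\le\exp\Big(-\frac{\eta\kappa}{\kappa+1}K_i+C\eta n^{-3}\Big).$$
Independence and Markov's inequality give
$$\mathbb P\Big(\mathcal T\cap\Big\{D(t)>Cn^{-3}+\frac{z}{n\eta}\Big\}\Big)\le e^{-z}.$$
For each $m\in[n^3]$, apply this to one member of $S_m$ from each set of an optimal cover, with $z=\mathrm{Ent}(\delta,m)+5\ln n$. The exceptional events have total probability at most $n^{-2}$. On $\mathcal T$, (5) shows that $D$ varies by at most $2\delta+Cn^{-3}$ within each set. ∎

### B.4 Proof of Proposition 7

Let $Z$ be standard Gaussian in $\mathbb R^p$, and let $r=\lceil\alpha\rceil-1$. The map $P\mapsto\mathbb EP(\cdot+Z)$ preserves leading terms, so it is a bijection on the polynomials of degree at most $r$. Point evaluations span the dual of this space. Hence there are finitely many $c_j\in\mathbb R$ and $z_j\in\mathbb R^p$ with
$$\sum_jc_j\,\mathbb EP(z_j+Z)=P(0)\qquad(\deg P\le r).$$
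In particular $\sum_jc_j=1$.

Put $u_h(\theta,t)=\sum_jc_ju(\theta,t+hz_j)$. Since $|u_h-u|\le Ch^{\min(\alpha,1)}$ and $u\ge1/R$, we have $0<u_h\le C$ for $h\le h_0$. Taylor's formula gives
$$|\mathbb Eu_h(\theta,x+hZ)-u(\theta,x)|\le Ch^\alpha.$$
For $x\in\mathcal X$, the event $x+hZ\notin[-1,2]^p$ has probability at most $Ch^\alpha$. Uniformly in $\theta$ and $x\in\mathcal X$, therefore,
$$\int_{[-1,2]^p}u_h(\theta,t)\,\mathcal N(t;x,h^2I)\,dt=\big(1+O(h^\alpha)\big)u(\theta,x).$$

Let $G$ be the image, under $(t,\theta)\mapsto(t/h^2,\theta)$, of the measure
$$\mathbb 1_{[-1,2]^p}(t)\,u_h(\theta,t)\,\mathcal N(t;0,h^2I)\,dt\,\nu(d\theta).$$
Since $e^{t^\top x/h^2}\mathcal N(t;0,h^2I)=e^{|x|^2/(2h^2)}\mathcal N(t;x,h^2I)$, we obtain $F_G/Z_G=(1+O(h^\alpha))s_0$ uniformly.

Apply Lemma 9 with $L=2h^{-2}\le e^T$. It gives $s_\psi\in S$ with at most $Ch^{-p}T^{p+q}$ experts and $d_n(s_0,s_\psi)\le C(h^\alpha+n^{-3})$. Each expert contributes at most $pL+2qA_\beta$ to $\|\psi\|_1$. The bound on the divergence follows from (5). ∎

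### B.5 Proof of Lemma 8

Write $\mu_0=A_\beta\mathbf 1$, $\Sigma_0=a_\Sigma^{-1}I$ and $s=s(\cdot|x)=\int\mathcal N(\mu,\Sigma)\,dG$. Here $G$ is a probability measure on the convex set where $\|\mu\|_\infty\le A_\beta$ and $A_\Sigma^{-1}I\preceq\Sigma\preceq\Sigma_0$. Put $\delta=\mathrm{KL}(\phi_0,s)^{1/2}$, so that $\|\sqrt s-\sqrt{\phi_0}\|_2\le\delta$.

For a fixed polynomial $g$, Cauchy–Schwarz and (3) give $|\int g\,(s-\phi_0)|\le C\delta$. The choice $g(y)=\mathbf 1^\top(\mu_0-y)$ yields
$$\int\|\mu_0-\mu\|_1\,dG\le C\delta,$$
because all coordinates of $\mu_0-\mu$ are nonnegative. The choice $g(y)=|y-\mu_0|^2$ then yields
$$\int\mathrm{tr}(\Sigma_0-\Sigma)\,dG\le C\delta+\int|\mu-\mu_0|^2\,dG\le C\delta.$$
The matrix $\Sigma_0-\Sigma$ is positive semidefinite, so its trace bounds its Frobenius norm.

Since $\Sigma^{-1}\succeq\Sigma_0^{-1}$, the ratio $\mathcal N(y;\mu,\Sigma)/\phi_0(y)$ is at most $Ce^{C|y|}$. Its gradient in $(\mu,\Sigma)$ is at most $C(1+|y|^2)$ times the ratio. Apply the mean value theorem between $(\mu_0,\Sigma_0)$ and $(\mu,\Sigma)$, and integrate against $G$. ∎

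## Appendix C. Further technical results

**Lemma 11 (Richter–Tchakaloff; see Bayer and Teichmann, 2006).** *Let $G$ be a nonzero finite positive measure concentrated on a measurable set $A$, and let $\Phi:A\to\mathbb R^N$ be integrable. There is a positive measure $G'$ with at most $N+1$ atoms, all in $A$, such that $\int\Phi\,dG'=\int\Phi\,dG$.*

**Lemma 12 (Hoeffding).** *If $U_1,\dots,U_n$ are independent and $|U_i|\le b_i$, then for $z>0$,*
$$\mathbb P\Big(\sum_i(U_i-\mathbb EU_i)>\Big(2z\sum_ib_i^2\Big)^{1/2}\Big)\le e^{-z}.$$

**Lemma 13 (Varshamov–Gilbert and Fano; see Tsybakov, 2009, Chapter 2).** *For $M\ge8$, there is $W\subset\{0,1\}^M$ with $|W|\ge2^{M/8}$ whose elements differ pairwise in at least $M/8$ coordinates. If laws $(P_\omega)_{\omega\in W}$ have pairwise KL divergences at most $\Lambda$, then any estimator of a uniformly drawn $\omega\in W$ errs with probability at least $1-(\Lambda+\ln2)/\ln|W|$.*
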